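# On the price of an unknown spectrum in adaptive filtering

Claude

*Autonomous unpublished manuscript*

A stationary Gaussian signal with an unknown spectral measure is observed on a fixed interval in white noise of small intensity $\epsilon$. We construct one mixture of Wiener filters whose risk, for every signal with analytic covariance, is asymptotically at most $3/2$ times the risk of the Wiener filter that knows the spectrum. No filter achieves a smaller constant, even for band-limited signals. For rougher classes, from the quasi-analytic to the finitely smooth ones, the factor is unbounded. We find its exact asymptotics, which the same filter attains. For non-causal estimation the constant $3/2$ holds on average over $\log\epsilon$. The main tool is a volume inequality for the cone of positive Toeplitz matrices.

*Key words:* adaptation, Bayes risk, empirical Bayes approach, oracle inequality, Toeplitz matrix, Wiener filter.

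*2020 Mathematics Subject Classification:* Primary 62M20, 62C12; Secondary 62G05, 60G35.

## 1 Introduction

Consider a signal $f$ observed in white Gaussian noise,

$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad 0\le t\le 1. \tag{1}$$

The noise level $\epsilon\in(0,1]$ is known. The signal is a centered stationary Gaussian process, independent of the Brownian motion $W$, with

$$Ef(t)f(t+u)=\int_{[0,\infty)}\cos(\omega u)\,\mu(d\omega).$$

We call the finite measure $\mu$ the *spectrum*. When it is known, the best estimate of $f(t)$ from the past of $X$ is the Wiener filter. We ask how much must be lost when $\mu$ has to be learned from the same single record.

Belitser and Levit (2003) studied this question for periodic signals whose Fourier coefficients have variances $e^{-\gamma i}$. They estimated $\gamma$ from the marginal likelihood and showed that the value of the signal at a point can be recovered with asymptotically the Bayes risk. Thus the penalty for adaptation familiar from the minimax theory (Lepski and Levit (1998)) is absent in their model. Golubev and Levit (2004) developed an oracle approach to such problems. For integrated loss, monotone weights can be mimicked without asymptotic loss (Efromovich and Pinsker (1984), Cavalier and Tsybakov (2001)), and arbitrary weights up to a logarithmic factor (Donoho and Johnstone (1994)).

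All these results use a known basis which diagonalizes the problem. For a general stationary signal the eigenfunctions of the covariance depend on $\mu$, and much less is known. In discrete time, Juditsky and Nemirovski (2009) and Ostrovskii (2024) recover signals of unknown shift-invariant structure, such as sums of sinusoids with arbitrary frequencies. Their bounds contain logarithmic factors. Meyer and Musco (2020) bound the sampling cost of tuning a kernel within finite or parametric families. No and Weissman (2014) identify the minimax regret of causal filtering over any class with a channel capacity, which then remains to be evaluated. To our knowledge, it was not known whether the Wiener risk can be matched within a constant factor for all band-limited spectra.

We show that this is possible for all *analytic* spectra, that is, those with $\int e^{\gamma\omega}\mu(d\omega)<\infty$ for some $\gamma>0$, and that the best constant is $3/2$. The number has a simple origin. A sinusoid has two unknown parameters if its frequency is given, and three otherwise. The content of the result is that nothing is worse, although a spectrum may be continuous or singular and may cluster at all scales. We also find the exact price for classes wider than the analytic one.

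The filter is obtained by putting a prior on the spectrum. Known identities turn its excess risk into a relative entropy, and the problem becomes one of counting covariances that the data can tell apart. This count, carried out in Section 4, is the main new step.

## 2 Main results

Throughout, $L=\log\epsilon^{-2}$, and limits refer to $L\to\infty$. Let $|\mu|$ be the total mass of $\mu$, and $K_\mu$ the covariance operator of $f$ on $L_2[0,1]$. Identity operators are written as $1$. The risk of an estimator is

$$R_\epsilon(\hat f,\mu)=E\int_0^1\big(\hat f(t)-f(t)\big)^2dt .$$

A *filter* uses only $X(u)$, $u\le t$, to estimate $f(t)$, while a *smoother* may use the whole record. Both may depend measurably on $\epsilon$. For known $\mu$ the smallest risks of a filter and of a smoother are, respectively,

$$R_\epsilon(\mu)=\epsilon^2\log\det(1+\epsilon^{-2}K_\mu),\qquad S_\epsilon(\mu)=\epsilon^2\operatorname{tr}K_\mu(K_\mu+\epsilon^2)^{-1}.$$

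For $\mu\ne0$, a filter $\hat f$ and a smoother $\tilde f$, put

$$\rho_L(\hat f,\mu)=\frac{R_\epsilon(\hat f,\mu)}{R_\epsilon(\mu)},\qquad \sigma_L(\tilde f,\mu)=\frac{R_\epsilon(\tilde f,\mu)}{S_\epsilon(\mu)},\qquad \bar\sigma_L=\frac1L\int_0^L\sigma_l\,dl .$$

In Section 5 we construct a prior $\Pi$ on a countable set of spectra. It depends neither on $\epsilon$ nor on a smoothness class. Let $\hat f_\Pi$ and $\tilde f_\Pi$ be its Bayes filter and smoother. They are averages of Wiener estimates, with weights proportional to prior mass times marginal likelihood.

Our first result holds for all spectra.

**Theorem 1.** *For every $\eta>0$ there are constants $C$ and $\Lambda_0$ such that for all $\mu$, $\epsilon\le1$, $\Omega\ge0$ and $\Lambda\ge\Lambda_0$,*

$$R_\epsilon(\hat f_\Pi,\mu)\le\Big(\frac32+\eta\Big)R_\epsilon(\mu)+\mu((\Omega,\infty))+C\epsilon^2(\Omega+L_\mu), \tag{2}$$

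$$R_\epsilon(\hat f_\Pi,\mu)\le\frac{(1+\eta)\Lambda}{\log\Lambda}R_\epsilon(\mu)+\mu((\Omega,\infty))+C\epsilon^2(\Omega e^{-\Lambda}+\Lambda+L_\mu), \tag{3}$$

*where $L_\mu=1+L+\log(1+|\mu|)$.*

The central result is the following.

**Theorem 2.** *(i) For every analytic $\mu\neq0$,*

$$\limsup\rho_L(\hat f_\Pi,\mu)\le\frac32,\qquad \limsup\bar\sigma_L(\tilde f_\Pi,\mu)\le\frac32 .$$

*(ii) Let $\hat f$ be any filter, $\tilde f$ any smoother and $\Omega>0$. Then*

$$\limsup\rho_L(\hat f,\mu)\ge\frac32,\qquad \limsup\bar\sigma_L(\tilde f,\mu)\ge\frac32$$

*for all $\mu$ in a dense $G_\delta$ subset of the spectra on $[0,\Omega]$, with the weak topology.*

*(iii) For every smoother there is an analytic $\mu$ with $\limsup\sigma_L(\tilde f,\mu)=\infty$.*

Part (iii) shows that the averaging cannot be dropped for smoothers.

Now let $\psi\ge0$ be continuous and nondecreasing on $[0,\infty)$. Suppose that $\psi(\omega)/\omega\to0$ as $\omega\to\infty$, and that $\psi(\omega)/\log\omega$ is positive and nondecreasing for large $\omega$. Define the class $\mathcal A_\psi$ and, for large $L$, the numbers $\Omega_L$ and $\Lambda_L$ by

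$$\mathcal A_\psi=\Big\{\mu\ne0:\int e^{\psi}d\mu<\infty\Big\},\qquad \psi(\Omega_L)=L,\qquad \Lambda_L=\log(\Omega_L/L).$$

Then $\Lambda_L\to\infty$ and $\Lambda_L=O(L)$.

**Theorem 3.** *With the infimum taken over all filters,*

$$\inf_{\hat f}\ \sup_{\mu\in\mathcal A_\psi}\ \limsup\ \frac{\log\Lambda_L}{\Lambda_L}\,\rho_L(\hat f,\mu)=1,$$

*and $\hat f_\Pi$ attains the infimum.*

For the Gevrey classes $\psi=\gamma\omega^r$, $0<r<1$, the price is therefore $(r^{-1}-1)\log L/\log\log L$. For spectra with a finite moment of order $\beta$ it is $L/(\beta\log L)$. It is unbounded already when $\psi=\omega/\log\omega$ at infinity, so on this scale bounded price ends exactly at analyticity.

The same filter pays nothing in two large nonparametric models.

**Theorem 4.** *Suppose that $\mu\ne0$ satisfies one of the following conditions:*

*(i) $\mu$ is analytic and concentrated on $2\pi\mathbb Z$, so that $f$ is periodic;*

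*(ii) $\mu$ has a bounded nonincreasing density and a finite moment of some positive order.*

*Then $\rho_L(\hat f_\Pi,\mu)\to1$ and $\bar\sigma_L(\tilde f_\Pi,\mu)\to1$.*

**Remark 1.** Since $\sigma_L\ge1$, Theorem 4 gives $\sigma_L\to1$ along a set of $L$ of density one. In the periodic case, average $\tilde f_\Pi$ over cyclic shifts of the data to make it equivariant. By Jensen's inequality its risk at each point is then at most $R_\epsilon(\tilde f_\Pi,\mu)$, while the Bayes risk at a point is $S_\epsilon(\mu)$. So, for almost all noise levels in this sense, the pointwise conclusion of Belitser and Levit holds for arbitrary variances under an exponential envelope.

**Remark 2.** The upper bounds remain valid for non-Gaussian signals with the same second moments. The benchmarks are then the best linear risks. Indeed, Proposition 1 below with a deterministic signal $g$ bounds the risk at $g$ by $2\epsilon^2\{\log(1/\Pi(\nu))+D(P_g\|P_\nu)\}$ for every spectrum $\nu$. This is quadratic in $g$, and its mean is the only bound we use.

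**Remark 3.** We make no claim that $\hat f_\Pi$ can be computed efficiently. The exact price at a single point of a non-periodic signal is not determined here.

## 3 Technical lemmas

We write $D$ for relative entropy, $I$ for mutual information and $\preceq$ for the order of quadratic forms. The following identities are due to Weissman (2010), building on Duncan (1970), Guo, Shamai and Verdú (2005) and Verdú (2010).

**Proposition 1.** *Let $\Gamma,\Gamma'$ be signal laws with $E\|f\|^2<\infty$, and let $P,P'$ be the corresponding laws of $X$ in (1). Let $r(\epsilon)$ and $\tilde r(\epsilon)$ be the risks, when $f\sim\Gamma$, of the Bayes filter and the Bayes smoother for $\Gamma'$. Then*

$$\epsilon^{-2}r(\epsilon)=\int_0^{\epsilon^{-2}}\tilde r(s^{-1/2})\,ds=2I(f;X)+2D(P\|P').$$

Let $P_\mu$ be the law of $X$ under $\mu$, and $P_\Pi=\sum_\nu\Pi(\nu)P_\nu$. Put

$$A_\mu=\epsilon^{-2}K_\mu,\qquad J(\mu)=\log\det(1+A_\mu),\qquad \Delta(\mu)=2D(P_\mu\|P_\Pi).$$

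Under $\mu$ we have $2I(f;X)=J(\mu)$, and so

$$R_\epsilon(\hat f_\Pi,\mu)=\epsilon^2\big(J(\mu)+\Delta(\mu)\big). \tag{4}$$

For Gaussian laws,

$$2D(P_\mu\|P_\nu)=\operatorname{tr}(1+A_\nu)^{-1}(A_\mu-A_\nu)+J(\nu)-J(\mu). \tag{5}$$

Let $\operatorname{df}(A)=\operatorname{tr}A(1+A)^{-1}$. It is monotone in $A$ and exceeds neither the rank of $A$ nor $\log\det(1+A)$. For trace class $A,Z\succeq0$ and $a\ge1$,

$$\log\det(1+aA+Z)\le a\log\det(1+A)+\operatorname{tr}Z,\qquad \operatorname{df}(aA+Z)\le a\operatorname{df}(A)+\operatorname{tr}Z. \tag{6}$$

If $K^{(a)}_\mu$ is the covariance operator on an interval of length $a\ge1$, then

$$\log\det(1+\epsilon^{-2}K_\mu^{(a)})\le aJ(\mu). \tag{7}$$

Indeed, the left side is $\epsilon^{-2}$ times the integral over $[0,a]$ of the mean square error of the Wiener filter. By stationarity this error does not increase with time.

For $A,B\succeq0$ write $A\approx_NB$ if $A\preceq cB+Z$ and $B\preceq cA+Z$ for some $Z\succeq0$ with $\operatorname{tr}Z\le cN$. Unless stated otherwise, $c\ge1$ is an absolute constant, which may change from line to line. The relation is transitive and is preserved by $A\mapsto UAU^*$ for contractions $U$. It holds between the covariances of centered random vectors $y,y'$ with $E\|y-y'\|^2\le N$.

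**Lemma 1.** *If $\mu=\mu^0+\mu^1$ and $A_{\mu^0}\approx_NA_\nu$, then*

$$2D(P_\mu\|P_\nu)\le\epsilon^{-2}|\mu^1|+C\big(N+\operatorname{df}(A_{\mu^0})\big),$$

*where $C$ depends only on $c$.*

*Proof.* Add to (5) the same nonnegative expression with $\mu,\nu$ interchanged, and drop the negative terms. This gives

$$2D(P_\mu\|P_\nu)\le\operatorname{tr}A_{\mu^1}+\operatorname{tr}(1+A_\nu)^{-1}A_{\mu^0}+\operatorname{tr}(1+A_{\mu^0})^{-1}A_\nu .$$

The last two terms sum to at most $c\operatorname{df}(A_\nu)+c\operatorname{df}(A_{\mu^0})+2cN$. Now bound $\operatorname{df}(A_\nu)$ by (6). □

Next we pass to discrete time. For integers $m,k\ge1$ and $l\ge0$, put

$$a=1+1/m,\qquad s=a^l,\qquad b=3mk,\qquad n=b+6k+1 .$$

Let $\mathcal M(m,k,l)$ be the set of spectra $\nu$ on $[0,b]$ with $s|\nu|\le9^k$. For $f$ with such a spectrum, let $\Sigma_\nu$ be the covariance matrix of

$$y_j=(s/b)^{1/2}f(j/b),\qquad -3k\le j\le b+3k,$$

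and let $T_\nu=1+\Sigma_\nu$. This is an $n\times n$ Toeplitz matrix.

**Lemma 2.** *Let $\epsilon^{-2}\le s\le a\epsilon^{-2}$. There is a contraction $U:\mathbb R^n\to L_2[0,1]$ such that for all $\nu\in\mathcal M(m,k,l)$,*

$$A_\nu\approx_1U\Sigma_\nu U^*,\qquad \log\det T_\nu\le a^6J(\nu)+8m .$$

*Proof.* Let

$$\phi(t)=\frac{\sin 2bt}{\pi t}\Big(\frac{\sin3mt}{3mt}\Big)^k .$$

Its Fourier transform is the convolution of the indicator of $[-2b,2b]$ with a probability density on $[-b,b]$. It therefore takes values in $[0,1]$, equals one on $[-b,b]$, and vanishes outside $[-3b,3b]\subset(-\pi b,\pi b)$. By Plancherel's theorem,

$$\Psi y=b^{-1/2}\sum_jy_j\phi(\cdot-j/b)$$

is a contraction from $\ell_2(\mathbb Z)$ to $L_2(\mathbb R)$. Define $y_j$ as above for all $j\in\mathbb Z$. Then

$$\sqrt sf(t)=b^{-1/2}\sum_jy_j\phi(t-j/b),\qquad y_j=b^{-1/2}\int\sqrt sf(t)\phi(t-j/b)\,dt. \tag{8}$$

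Both formulas hold for $e^{i\omega t}$ with $|\omega|\le b$, the first by Poisson summation. Hence they hold for $f$ in mean square.

For $|t|\ge1/m$ we have $|\phi(t)|\le3^{-k}/(\pi mt^2)$. Since $b\ge3m$, it follows that

$$\int_{|t|\ge1/m}|\phi|\le3^{-k},\qquad b^{-1}\sum_{j:\,|t-j/b|\ge1/m}|\phi(t-j/b)|\le3^{-k}.$$

Keep only the indices $-3k\le j\le b+3k$ in the first formula of (8). At each $t\in[0,1]$ the remainder has variance at most $s|\nu|9^{-k}\le1$. This proves the first assertion, with $U$ the corresponding restriction of $(s\epsilon^2)^{-1/2}\Psi$.

For these indices, restrict the integral in (8) to $[-2/m,1+2/m]$. The remainders have total variance at most $n/b\le4$. Thus

$$\Sigma_\nu\preceq as\,VK_\nu^{(1+4/m)}V^*+(1+m)Z,\qquad \operatorname{tr}Z\le4,$$

where $V$ is a restriction of $\Psi^*$. A contraction does not increase $\log\det(1+\cdot)$. So (6), (7) and $1+4/m\le a^4$ give the second assertion. □

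## 4 The number of distinguishable spectra

Identify a real symmetric Toeplitz matrix $T=(t_{|i-j|})$ of order $n$ with $(t_0,\dots,t_{n-1})\in\mathbb R^n$. Let $\mathcal T_n$ be the set of such matrices with $T\succeq1$, and put

$$\mathcal B(T)=\{T'\in\mathcal T_n:\ T\preceq T'\preceq2T\}.$$

We use two facts from convex geometry. A convex body $\mathcal P\subset\mathbb R^n$ satisfies $\operatorname{vol}(\mathcal P-\mathcal P)\le4^n\operatorname{vol}\mathcal P$ (Rogers and Shephard (1957)). An origin-symmetric convex body and its polar have volumes whose product is at least $(c/n)^n$, with an absolute $c>0$ (Bourgain and Milman (1987)). For the classical facts on Toeplitz forms used below, see Grenander and Szegő (1958).

The exponent $3/4$ in the next lemma is the source of the constant $3/2$.

**Lemma 3.** *There is an absolute $c>0$ such that for all $T\in\mathcal T_n$,*

$$\operatorname{vol}\mathcal B(T)\ge c^nn^{-n/2}(\det T)^{3/4}.$$

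*Proof.* The matrix $T-1\succeq0$ is the moment matrix of a symmetric measure on the circle. Hence $t_j=\int\cos j\omega\,\kappa(d\omega)$ for a symmetric measure $\kappa\ge d\omega/2\pi$.

We first bound a Gram determinant in $L_2(\kappa)$. Let $G_r$ be that of $1,\sqrt2\cos\omega,\dots,\sqrt2\cos(r-1)\omega$, and let $G'$ be that of $\sqrt2\sin j\omega$, $1\le j<n$. Sines and cosines are orthogonal, so $G_nG'$ is the Toeplitz determinant of $\kappa$ of order $2n-1$. A matrix $\succeq1$ has determinant at least as large as any principal minor. Therefore $G_nG'\ge\det T$ and $G_{n-1}\le G_n$.

The functions $\sqrt2\sin j\omega/\sin\omega$ arise from the first $n-1$ functions of the cosine system by a triangular transformation with diagonal entries at most $2$. Since $\sin^2\omega\le1$, we get $G'\le4^{n-1}G_{n-1}\le4^nG_n$. Thus $G_n\ge2^{-n}(\det T)^{1/2}$, and

$$\det\Big(\int\cos i\omega\,\cos j\omega\,d\kappa\Big)_{0\le i,j<n}\ge4^{-n}(\det T)^{1/2}. \tag{9}$$

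Identify a cosine polynomial $p=\sum_{j<n}p_j\cos j\omega$ with its vector of coefficients. For $q\in\mathbb R^n$ put $Q(\omega)=\sum_{j<n}q_je^{ij\omega}$ and $F(q)=|Q|^2$. For every symmetric Toeplitz matrix $Z$, the scalar product in $\mathbb R^n$ satisfies $\langle Z,F(q)\rangle=q^\top Zq$. By the Fejér–Riesz theorem, every nonnegative cosine polynomial of degree less than $n$ is of the form $F(q)$. Hence

$$\mathcal P=F\big(\{q:q^\top Tq\le1\}\big)=\{p:\ p(\omega)\ge0\text{ for all }\omega,\ \langle T,p\rangle\le1\}$$

is a convex body containing $0$.

If $q^\top Tq=\int|Q|^2d\kappa\le1$, then each derivative $\partial F/\partial q_j=2\operatorname{Re}(Qe^{-ij\omega})$ has norm at most $2$ in $L_2(\kappa)$. By Hadamard's inequality, the Gram determinant of these $n$ functions is at most $4^n$. It also equals $(\det F'(q))^2$ times the left side of (9). So $|\det F'(q)|\le4^n(\det T)^{-1/4}$.

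The ellipsoid $\{q^\top Tq\le1\}$ has volume at most $C^nn^{-n/2}(\det T)^{-1/2}$. Consequently

$$\operatorname{vol}\mathcal P\le C^nn^{-n/2}(\det T)^{-3/4}.$$

By the two facts quoted above, the polar of $\mathcal P-\mathcal P$ has volume at least $c^nn^{-n/2}(\det T)^{3/4}$. Every $Z$ in this polar satisfies $-T\preceq Z\preceq T$, so that $\frac32T+\frac12Z\in\mathcal B(T)$. □

A *weighted net* in a set $\mathcal F$ will mean a countable subset with positive weights $p(\cdot)$ of total mass at most one.

**Lemma 4.** *Let $\mathcal F\subset\mathcal T_n$ and $0<\eta\le1$. There is a weighted net in $\mathcal F$ which contains, for each $T\in\mathcal F$, a matrix $T'$ with $T'-1\approx_nT-1$ and*

$$\log\frac1{p(T')}\le\Big(\frac14+\eta\Big)\log\det T+2\log t_0+C_\eta n .$$

*Proof.* Parametrize $T$ by $t_0$ and its partial correlations $\alpha_1,\dots,\alpha_{n-1}$. The prediction variances are $v_0=t_0$ and $v_j=v_{j-1}(1-\alpha_j^2)$. They satisfy $\det T=v_0\cdots v_{n-1}$, and $v_{n-1}\ge1$ because $T\succeq1$.

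By the Levinson–Durbin recursion, $t_j-v_{j-1}\alpha_j$ is a function of $t_0,\dots,t_{j-1}$. The Jacobian of the parametrization is therefore $v_0\cdots v_{n-2}\le\det T$. Also,

$$\det T=v_{n-1}^n\prod_j(1-\alpha_j^2)^{-j}\ge\exp\sum_jj\alpha_j^2 .$$

Hence

$$\int_{\mathcal T_n}\frac{dT}{t_0^2(\det T)^{1+\eta}}\le\prod_{j=1}^{n-1}\int_{\mathbb R}e^{-\eta j\alpha^2}d\alpha\le C_\eta^nn^{-n/2}. \tag{10}$$

Choose a maximal $\mathcal N\subset\mathcal F$ for which the sets $\mathcal B(T')$, $T'\in\mathcal N$, are disjoint. It is countable, since these sets have positive volume. On $\mathcal B(T')$ the integrand in (10) is at least $4^{-n-1}$ times its value at $T'$. Lemma 3 now gives

$$\sum_{T'\in\mathcal N}(t_0')^{-2}(\det T')^{-1/4-\eta}\le C_\eta^n .$$

Take as weights the summands divided by $C_\eta^n$. For $T\in\mathcal F$, maximality provides $T'\in\mathcal N$ such that $\mathcal B(T)$ meets $\mathcal B(T')$. Then $T/2\preceq T'\preceq2T$, and both assertions follow. □

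The term $C_\eta n$ is too large when the frequency range is wide. For that case we use a different description of $T$. Let $u(\omega)=n^{-1/2}(e^{ir\omega})_{0\le r<n}$, a unit vector.

**Lemma 5.** *Every $T\in\mathcal T_n$ can be written as $T=\sum_{j=1}^nx_ju(\omega_j)u(\omega_j)^*$, with distinct $\omega_j\in(-\pi,\pi]$, so that the measure $\sum x_j\delta_{\omega_j}$ is symmetric on the circle and*

$$x_j\ge1,\qquad \sum_j\log x_j\le2\log\det T .$$

*Proof.* Extend $T$ by the partial correlation $\alpha_n=1$. The result is a nonnegative definite Toeplitz matrix of order $n+1$ and rank $n$. By Carathéodory's theorem it has a unique representing measure, with exactly $n$ atoms. This measure is symmetric by uniqueness.

Write $w_j=x_j/n$ for its masses, $z_j=e^{i\omega_j}$, and $V=(z_j^r)_{r,j}$ for the Vandermonde matrix. Then $T=V\operatorname{diag}(w_j)V^*$, so $1/x_j=u(\omega_j)^*T^{-1}u(\omega_j)\le1$.

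Let $P(z)=\prod_j(z-z_j)$. The rows of $V^{-1}$ are the coefficients of the Lagrange polynomials, whose leading coefficients are $1/P'(z_j)$. The last diagonal entry of $T^{-1}$ is therefore

$$\sum_j\frac1{w_j|P'(z_j)|^2}\le1 .$$

Since $\prod_j|P'(z_j)|=|\det V|^2$, the inequality of arithmetic and geometric means yields $|\det V|^4\prod_jw_j\ge n^n$. Thus $(\det T)^2=|\det V|^4\prod_jw_j^2\ge\prod_jx_j$. □

**Lemma 6.** *Let $\mathcal F\subset\mathcal T_n$, $\Lambda>0$ and $\tau\ge e^2$. There is a weighted net in $\mathcal F$ with the following property. For $T\in\mathcal F$ and $H=\lfloor\log\det T\rfloor+1$, it contains a matrix $T'$ with $\log\det T'\le H$, $T'-1\approx_{\tau H}T-1$ and*

$$\log\frac1{p(T')}\le\frac{\Lambda H}{2\log(\tau/2)}+\Lambda+4ne^{-\Lambda}+CH .$$

*Proof.* In the representation of Lemma 5, call a node *heavy* if $x_j>\tau$. There are $M\le H$ heavy nodes. Their terms sum to a real matrix $T^h$ of rank $M$.

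The matrix $Z=T-1-T^h$ satisfies $Z\succeq-1$ and $Z\succeq-T^h$. Its negative part thus has trace at most $M$. Since $\operatorname{tr}Z=\sum_{x_j\le\tau}(x_j-1)-M$, its positive part has trace at most

$$\sum_{x_j\le\tau}(x_j-1)\le\tau\sum_j\log x_j\le2\tau H .$$

Hence $T-1\approx_{\tau H}T^h$.

Number the heavy nodes $1,\dots,M$ in order of increasing $|\omega_j|$. The *code* of $T$ consists of $H$ and, for each $j\le M$, the sign of $\omega_j$ and the integers

$$a_j=\lceil\log x_j\rceil,\qquad \lfloor n2^{a_j}|\omega_j|\rfloor .$$

If $T$ and $T'$ have the same code, then $x_j/x_j'\in[1/e,e]$ and $\|u(\omega_j)-u(\omega'_j)\|^2\le4^{-a_j}\le1/\max(x_j,x_j')$. So $T^h\approx_HT'^h$, and therefore $T-1\approx_{\tau H}T'-1$. Form the net by taking one member of $\mathcal F$ for each code that occurs.

It remains to count the codes with a given $H$. Put $c_j=\lfloor n|\omega_j|\rfloor$ and $c_0=0$. Since $\sum a_j\le3H$, at most $2^{7H}$ codes share a given sequence $(c_j)$.

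Call an index $j$ *new* if $c_j-c_{j-1}>14$, and let $M_0$ be the number of new indices. Omit the last new index. The points $\pm\omega_j$ for the other new indices are heavy nodes, at mutual distances at least $14/n>4\pi/n$ on the circle. By Montgomery and Vaughan (1974), the Gram matrix of vectors $u(\omega)$ with nodes at least $2\pi d$ apart has all its eigenvalues within $1/(nd)$ of $1$. So $T$ has at least $2(M_0-1)$ eigenvalues not smaller than $\tau/2$, and

$$M_0\le M^*=1+\frac H{2\log(\tau/2)} .$$

The sequence $(c_j)$ is determined by two items. The first is a word of length at most $H$ in 16 letters, which records the increments $0,\dots,14$ and marks the new indices. The second is the set of values at the new indices, a subset of $\{1,\dots,4n\}$ of size at most $M^*$. There are at most $e^{\Lambda M^*}(1+e^{-\Lambda})^{4n}$ such subsets.

The number of codes is thus at most $\exp(\Lambda M^*+4ne^{-\Lambda}+CH)$. Divide the weight $2^{-H}$ equally among them. □

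## 5 Proofs of the main theorems

The prior is assembled from five countable families of weighted spectra, introduced below as they are needed. Each has finite total weight and depends neither on $\mu$ nor on $\epsilon$. To obtain $\Pi$, add the five weight functions, divide the weight of each $\nu$ by $1+|\nu|$, and normalize. The signal then has a finite second moment under $\Pi$, as Proposition 1 requires.

If $\nu$ has weight $p$ in one of the families, the usual bound $P_\Pi\ge\Pi(\nu)P_\nu$ gives

$$\Delta(\mu)\le2\log(1/p)+2\log(1+|\nu|)+2D(P_\mu\|P_\nu)+C. \tag{11}$$

### Proof of Theorem 1

For each $(m,k,l)$ let $\mathcal F=\{T_\nu:\nu\in\mathcal M(m,k,l)\}$.

*First family.* Apply Lemma 4 with $\eta=1/m$. For each matrix of the net choose one $\nu\in\mathcal M(m,k,l)$ which produces it, and give it the weight $p(T_\nu)(mk(l+1))^{-2}$.

*Second family.* Do the same with Lemma 6, for every integer $\Lambda\ge3$ such that $\tau=\Lambda/\log^2\Lambda\ge e^2$. Multiply the weights by $\Lambda^{-2}$.

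Fix $m$, and let the constants depend on it. Take the least $l\ge0$ with $s\ge\epsilon^{-2}$, and the least $k\ge1$ with $3mk\ge\Omega$ and $9^k\ge s|\mu|$. Then $l\le CL_\mu$ and $n\le C(\Omega+L_\mu)$. The restriction $\mu^0$ of $\mu$ to $[0,b]$ lies in $\mathcal M(m,k,l)$. By Lemma 2, the matrix $T=T_{\mu^0}$ satisfies

$$\log\det T\le a^6J(\mu)+8m .$$

Let $\nu$ correspond to $T$ in the first family. By Lemmas 2 and 4, $A_{\mu^0}\approx_nA_\nu$. Lemma 2 and (6) give $\operatorname{df}(A_{\mu^0})\le Cn$. Both $t_0$ and $1+|\nu|$ are at most $10^k$. So (11) and Lemma 1 yield

$$\Delta(\mu)\le\Big(\frac12+\frac2m\Big)a^6J(\mu)+\epsilon^{-2}\mu((\Omega,\infty))+C(\Omega+L_\mu).$$

For large $m$, this and (4) prove (2).

For (3) we may round $\Lambda$ up to an integer. Let $\nu$ correspond to $T$ in the second family. Now $A_{\mu^0}\approx_{\tau H}A_\nu$ and $\operatorname{df}(A_{\mu^0})\le J(\mu)$. Moreover,

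$$\log(1+|\nu|)\le\log(1+\operatorname{tr}\Sigma_\nu)\le\log\det T_\nu\le H,\qquad \log k\le\Lambda+ne^{-\Lambda}.$$

Therefore

$$\Delta(\mu)\le\Big(\frac\Lambda{\log(\tau/2)}+C\tau\Big)H+CJ(\mu)+\epsilon^{-2}\mu((\Omega,\infty))+C(ne^{-\Lambda}+\Lambda+L_\mu).$$

Here $H\le a^6J(\mu)+9m$, and the coefficient of $H$ is asymptotic to $\Lambda/\log\Lambda$ as $\Lambda\to\infty$. Taking first $m$ and then $\Lambda_0$ large proves (3). □

### Upper bounds in Theorems 2 and 3

The ratio $J(\mu)/L$ tends to the rank of $K_\mu$. Sinusoids of different frequencies are linearly independent on $[0,1]$. Hence each positive point of the support of $\mu$ contributes two to this rank, and the origin contributes one.

Let $\mu$ be analytic with infinite support. Take $\Omega=L/\gamma$ in (2). The last two terms are $O(\epsilon^2L)=o(R_\epsilon(\mu))$, so $\limsup\rho_L\le3/2$.

*Third family.* Define a random frequency as follows. Draw $l\ge0$ with probability proportional to $(l+1)^{-2}$, and then a point $\omega\ge0$ of $2\pi2^{-l}\mathbb Z$ with probability proportional to $(1+\omega)^{-2}$. The weights are the law of $\sum_{j\le r}\delta_{\omega_j}$, where $r\ge1$ has probability $2^{-r}$ and the $\omega_j$ are independent frequencies of this kind.

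Suppose that $\mu$ has finitely many atoms, of which $r'$ lie outside $2\pi\mathbb Z$. Round these to a grid with $2^{-l}\asymp\epsilon$, and replace all masses by one. The resulting $\nu$ has $2\log(1/p)\le r'L+O(\log L)$. Also $A_\mu\approx_1A_\nu$, with $c$ depending on $\mu$. By Lemma 1 and (11),

$$\Delta(\mu)\le r'L+O(\log L). \tag{12}$$

The rank is at least $\max(2r',1)$, so again $\limsup\rho_L\le3/2$.

For the smoother we show that, for any $\mu\neq0$,

$$\limsup\bar\sigma_L(\tilde f_\Pi,\mu)\le\limsup\rho_L(\hat f_\Pi,\mu). \tag{13}$$

Regard $J=J(\mu)$ as a function of $L$. Its derivative $J'(L)=\epsilon^{-2}S_\epsilon(\mu)$ is positive and nondecreasing. Let $\beta$ exceed the right side of (13). By Proposition 1, $\int_0^L\sigma_lJ'(l)\,dl\le\rho_LJ(L)$. So, for some $C>0$ and all $L\ge0$,

$$G(L)=\int_0^L(\sigma_l-\beta)J'(l)\,dl\le C .$$

Integrating by parts,

$$\int_0^L(\sigma_l-\beta)\,dl=\frac{G(L)}{J'(L)}+\int_0^LG\,d\Big(-\frac1{J'}\Big)\le\frac C{J'(0)} .$$

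This proves (13) and completes Theorem 2(i).

For $\mu\in\mathcal A_\psi$, take $\Omega=\Omega_L$ and $\Lambda=\Lambda_L$ in (3). The last two terms are $O(\epsilon^2L)=O(R_\epsilon(\mu))$. This gives the upper bound in Theorem 3. □

### Proof of Theorem 4

By (4) and (13) it suffices to show that $\Delta(\mu)=o(J(\mu))$. For finite support this is (12) with $r'=0$. We may therefore assume that $J(\mu)/L\to\infty$.

*Fourth family.* For integers $k\ge1$ and $l,a_0,\dots,a_k\ge0$, give the spectrum $\nu=\sum_{j=0}^ke^{a_j-l}\delta_{2\pi j}$ the weight

$$(k(l+1))^{-2}\prod_j\frac1{(a_j+1)(a_j+2)} .$$

In case (i), write $\mu=\sum_jw_j\delta_{2\pi j}$. The eigenvalues of $K_\mu$ are $w_0$ and, twice each, $w_j/2$ for $j\ge1$. Choose $k=O(L)$ with $\sum_{j>k}w_j\le\epsilon^2$. Put $l=\lceil L\rceil$ and $a_j=\lceil\log(1+e^lw_j)\rceil$.

Then $\sum a_j\le J(\mu)+O(L)$ and $|\nu|=O(1)$. Lemma 1, with $\mu^0$ the part of $\mu$ on $[0,2\pi k]$, gives $D(P_\mu\|P_\nu)=O(L)$. Hence, for every $\eta>0$,

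$$\Delta(\mu)\le4\sum_j\log(a_j+2)+O(L)\le\eta J(\mu)+O(L).$$

*Fifth family.* For $a=1+1/m$ and $k\ge1$, take the densities which vanish outside $(a^{-k},a^k]$, are nonincreasing on that interval, are constant on the cells $(a^j,a^{j+1}]$, and have values in $\{0\}\cup\{a^i:|i|\le2k\}$. There are at most $2^{6k+1}$ of them. Give each the weight $m^{-2}2^{-7k}$.

In case (ii), let $g$ be the density of $\mu$. On the $j$th cell round $g(a^j)$ up to a power of $a$, or replace it by zero if it is below $a^{-2k}$. For a suitable $k=O(L)$ this defines a member $\nu$ of the family with $\mu\le\nu+\mu^1$, where $|\mu^1|\le\epsilon^2$.

The density of $\nu$ is at most $ag(\omega/a)$, which is the spectral density of $af(at)$. The covariance operator of that process is unitarily equivalent to $aK^{(a)}_\mu$. So $|\nu|\le a^2|\mu|$, and $J(\nu)\le a^2J(\mu)$ by (6) and (7). Now (5) and (11) give

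$$\Delta(\mu)\le(a^2-1)J(\mu)+O(L).$$

Since $m$ is arbitrary, the theorem follows. □

### Lower bounds in Theorems 2 and 3

For a fixed estimator and fixed $L$, the ratios $\rho_L,\sigma_L,\bar\sigma_L$ are weakly lower semicontinuous in $\mu\ne0$. Indeed, weak convergence of spectra gives convergence of the covariance operators in Hilbert–Schmidt norm and convergence of their traces, hence convergence in trace norm. So the Wiener risks converge, and the signal laws converge weakly in $L_2$. The risk at a deterministic signal is lower semicontinuous in that signal, by the Cameron–Martin formula and Fatou's lemma. This settles $\rho_L$ and $\sigma_L$, and Fatou's lemma then settles $\bar\sigma_L$.

*Proof of Theorem 2(ii).* We count parameters, in the manner of Rissanen (1984). By Baire's theorem it suffices to show that for each integer $i\ge1$ the open set

$$\{\mu:\ \rho_L(\hat f,\mu)>3/2-1/i\ \text{ for some }L\ge i\}$$

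is dense, and likewise for $\bar\sigma_L$.

Any nonempty open set contains the spectra $\mu_\omega=\sum_{j\le r}w_j\delta_{\omega_j}$, for some fixed $w_j>0$ and all $\omega$ in a closed cube $Q\subset\{0<\omega_1<\dots<\omega_r<\Omega\}$. Draw $\omega$ uniformly from $Q$. The signal is then

$$f_\theta(t)=\sum_j(\xi_j\cos\omega_jt+\zeta_j\sin\omega_jt),$$

where $\theta=(\xi,\zeta,\omega)\in\mathbb R^{3r}$ has a bounded density.

Consider the compact set $\Theta=\{\omega\in Q,\ B^{-1}\le\xi_j^2+\zeta_j^2\le B\text{ for all }j\}$. On it the smooth map $\theta\mapsto f_\theta$ is injective and has an injective differential, by linear independence of the sinusoids and their products with $t$. Hence $\|f_\theta-f_{\theta'}\|\ge c|\theta-\theta'|$ on $\Theta$, for some $c>0$.

By Haussler and Opper (1997, Theorem 1), for any prior,

$$I(\theta;X)\ge-E_\theta\log E_{\theta'}\int\sqrt{dP_\theta\,dP_{\theta'}},$$

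where $\theta'$ is an independent copy of $\theta$. Here the affinity equals $\exp(-\|f_\theta-f_{\theta'}\|^2/8\epsilon^2)$. For the prior conditioned on $\Theta$, the information is therefore at least $3rL/2-O(1)$. The unconditional information is at least $P(\theta\in\Theta)$ times this. Letting $B\to\infty$, we obtain

$$2I(f;X)\ge(3r-o(1))L .$$

By Proposition 1 with $\Gamma'=\Gamma$, the average over $\omega$ of $\epsilon^{-2}R_\epsilon(\hat f,\mu_\omega)$ is at least $(3r-o(1))L$. So is the average of $\int_0^Le^lR_{e^{-l/2}}(\tilde f,\mu_\omega)\,dl$. On the other hand, $J(\mu_\omega)\le2rL+O(1)$ and $S_\epsilon(\mu_\omega)\le2r\epsilon^2$, uniformly in $\omega$. Thus the averages of $\rho_L$ and $\bar\sigma_L$ are at least $3/2-o(1)$, which proves both density claims. □

*Proof of the lower bound in Theorem 3.* Fix a filter and a spectrum $\mu$ with finite support in $2\pi\mathbb Z$. For large $L$ put

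$$\Lambda=\Lambda_L,\qquad M=\lceil L\rceil,\qquad v=\Lambda\log\Lambda,\qquad L'=L-3\log L .$$

The monotonicity of $\psi(\omega)/\log\omega$ gives $\log\Omega_{L'}\ge(L'/L)\log\Omega_L$. Hence $\log(\Omega_{L'}/L)\sim\Lambda$. From the points of $2\pi\mathbb Z$ in $(\Omega_{L'}/2,\Omega_{L'}]$ we can thus form $M$ disjoint blocks of $q$ points each, with $\log q\sim\Lambda$.

Choose one point in each block, uniformly and independently, and let $\mu'$ put mass $2v\epsilon^2$ at every chosen point. For all outcomes,

$$\int e^\psi d\mu'\le2MvL^{-3}\to0,$$

$$J(\mu+\mu')=J(\mu)+2M\log(1+v)\sim2M\log\Lambda .$$

At each frequency in a block, consider the pair $Y\in\mathbb R^2$ of Fourier coefficients of $dX/\epsilon$. Given $\mu'$, these pairs are independent and normal. Their coordinates have variance $1+v$ at the chosen point and variance one elsewhere. With probability at least $1-q^{-1}-2\log q/(1+v)\to1$, the chosen point is the only one in its block with $|Y|^2>4\log q$. Fano's inequality gives

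$$I(f;X)\ge I(\mu';X)\ge(1-o(1))M\Lambda .$$

By Proposition 1, some outcome $\mu'$ satisfies $\rho_L(\hat f,\mu+\mu')\ge(1-o(1))\Lambda_L/\log\Lambda_L$.

Now repeat the construction. At step $i$ we add a measure $\mu'_i$, with $\int e^\psi d\mu_i'$ as small as we please, and obtain

$$\rho_{L_i}>(1-1/i)\Lambda_{L_i}/\log\Lambda_{L_i}$$

for some $L_i\ge i$. By lower semicontinuity, this strict inequality survives all later additions if their total mass is small enough. If the integrals decrease sufficiently fast, the sum of all the measures lies in $\mathcal A_\psi$ and satisfies every one of these inequalities. □

*Proof of Theorem 2(iii).* Let $\mu$ have finite support in $2\pi\mathbb Z$, and let $r$ be the rank of $K_\mu$. Fix $v>0$. Use a single block of $q$ lattice points outside the support, and let $\mu'$ have mass $2v\epsilon^2$ at a uniformly chosen point.

Let $\vartheta$ and $Y$ be the pairs of Fourier coefficients of $f/\epsilon$ and $dX/\epsilon$ at the chosen point. Let $p$ be the posterior probability of that point. The Bayes risk for the coefficients in the block is

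$$\epsilon^2\Big(2v-\frac v{1+v}E\big[p\,\langle\vartheta,Y\rangle\big]\Big).$$

The likelihood ratio at each of the other $q-1$ points is at least $(1+v)^{-1}$. So $p\to0$ as $q\to\infty$. By dominated convergence, the Bayes risk exceeds $v\epsilon^2$ for some $q$ that does not depend on $\epsilon$.

Since $S_\epsilon(\mu+\mu')\le(r+2)\epsilon^2$, for every $\epsilon$ some outcome has $\sigma_L(\tilde f,\mu+\mu')>v/(r+2)$. Here $v$ is arbitrary, and $\int e^\omega d\mu'\to0$ as $\epsilon\to0$. The iteration used above now produces an analytic spectrum with $\limsup\sigma_L=\infty$. □
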